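\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Prony's method for arbitrary data: stability in finite precision and nearly linear bit complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Prony's method (PM) fits a sum of $n$ complex exponentials to $2n$ samples. We analyze it in arithmetic of precision $u$, for all $n$ and with no assumption on the geometry of the nodes. PM is forward stable: its rounding errors move each node and each amplitude no further than noise of relative size $O(n^6u)$ can, provided such noise cannot make the data degenerate. It is not backward stable: its worst-case residual is $\min\{1,(3.2099\ldots)^n u\}$, up to polynomial factors. A small random perturbation of the samples removes this instability. For every input, $2\log_2(1/\epsilon)+O(\log n)$ bits then give relative residual $\epsilon$, and the factor $2$ is optimal. Finally, we give a randomized version of PM that reaches residual $\epsilon$ on every input in $\Ot(n\log(1/\epsilon))$ bit operations, which is optimal up to logarithmic factors. The main tool is a dimension-free bound, derived from Koebe's one-quarter theorem, on the conditioning of the problem in terms of the distance to degenerate data.
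\end{abstract}

\keywords{Prony's method; exponential analysis; super-resolution; backward stability; smoothed analysis; bit complexity}

\maketitle

\section{Introduction}

Given $y=(y_0,\dots,y_{2n-1})\in\CC^{2n}$, we wish to find nodes $x_j\in\CC$ and amplitudes $\alpha_j\in\CC$ such that
\begin{equation}\label{eq:prony}
y_k=\sum_{j=1}^n\alpha_jx_j^k,\qquad k=0,\dots,2n-1.
\end{equation}
These equations describe Gaussian quadrature, Pad\'e approximation in partial fractions, the Vandermonde factorization of a Hankel matrix and the decomposition of a binary form into powers. With nodes on the unit circle they are the basic model of super-resolution. Prony's method (PM) solves them by a linear system, a root-finding step and an interpolation step. Each step can be very ill-conditioned, and the method has long been regarded as unstable.

Katz, Diab and Batenkov \cite{KDB} showed that this reputation is partly undeserved. They fix $n$ and let the nodes form clusters of a common scale $\delta$ on the unit circle. If the noise is below a multiple of $\delta^{2\ell_*-1}$, where $\ell_*$ is the largest cluster size, then the errors of the three steps cancel and PM attains the min-max rates of \cite{BGY}. They extend this to finite precision under two hypotheses: the linear solvers have small \emph{structured} backward errors, and a certain banded matrix has a bounded pseudoinverse.

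The general question of stability remains. The constants in \cite{KDB} depend on $n$ in an unspecified way, the data are of a special form, and standard solvers guarantee only unstructured backward errors. We therefore ask how PM behaves for large $n$ and arbitrary data, and how much precision and time are needed to solve \eqref{eq:prony} stably.

\subsection{Main contributions}
Let $u$ be the working precision. We prove the following.
\begin{enumerate}
\item \emph{PM is not backward stable} (Theorem~\ref{thm:growth}). However the amplitudes are computed, rounding errors can produce a relative residual of $\min\{1,\Gamma^nu\}$, up to polynomial factors. Here $\Gamma=\ee^{4G/\pi}=3.2099\ldots$, where $G$ is Catalan's constant, and this base is sharp.
\item \emph{PM is forward stable in every geometry} (Theorem~\ref{thm:forward}). With standard solvers, rounding moves each node and amplitude no further than noise of relative size $O(n^6u)$ can. Floating-point PM is therefore within a factor $4$ of the best possible accuracy for each parameter of each data set, up to the noise level at which the data can become degenerate.
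\item \emph{Dithering makes PM backward stable on every input} (Theorem~\ref{thm:dither}). If a little Gaussian noise is added to the samples, $2\log_2(1/\epsilon)+O(\log n)$ bits suffice for relative residual $\epsilon$. The factor $2$ cannot be lowered. Without dithering, about $1.68n$ bits are needed in the worst case.
\item \emph{Problem \eqref{eq:prony} has nearly linear bit complexity} (Theorem~\ref{thm:fast}). Relative residual $\epsilon$ is reached on every input in $\Ot(n\log(1/\epsilon))$ bit operations. Up to logarithmic factors, fitting $n$ free exponentials to $2n$ samples thus costs no more than a discrete Fourier transform.
\end{enumerate}
The last three results rest on Proposition~\ref{prop:koebe}. It bounds the Lagrange polynomials, the amplitudes and the sensitivity of the nodes by the reciprocal of one quantity, the distance from $y$ to degenerate data.

Throughout, there are exactly $2n$ samples and the computed nodes are complex. They are not projected to the unit circle, a step which is shown in \cite{KDB} to lose accuracy. The powers of $n$ in our bounds have not been optimized.

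\subsection{Relation to earlier work}
First-order condition numbers of \eqref{eq:prony} are classical \cite{Gautschi,BGL,BY}. Finite perturbations of clustered nodes are studied in \cite{AGY,BGY,KDB}, and optimal stability scaling for ESPRIT was obtained recently in \cite{HL}. Pe\~na and Sauer \cite{PS} give a backward error estimate for an oversampled multivariate variant of PM.

Bender, Faug\`ere, Perret and Tsigaridas \cite{BFPT} solve \eqref{eq:prony} in $\Ot(n)$ \emph{arithmetic} operations. For $\tau$-bit integer data and $b$ correct output bits, their bit complexity is $\Ot(nb+n^4+n^3\tau)$. They approximate an exact minimal decomposition, which is a stronger requirement than a small residual. For the residual problem we know of no earlier subquadratic bound.

Several of our ideas have close precedents. Comparing condition numbers with the distance to ill-posed data is a theme of Demmel \cite{Demmel}, and tube estimates like Proposition~\ref{prop:tube} appear in \cite{BCL}. Smale \cite{Smale} applied univalent function theory to inverse branches of polynomials, and one-parameter families of Prony solutions are studied in \cite{GSY}. Regularization by random perturbation was proposed for matrix diagonalization by Davies \cite{Davies} and established in \cite{BKMS,BGKS}. Those results perturb all $n^2$ entries independently, so they do not apply to Hankel matrices. Theorem~\ref{thm:fast} uses Moroz's algorithms for well-conditioned polynomials \cite{Moroz}. Its Hankel solver is the recursion of \cite{BrGY}, written in the matrix form of \cite{FIK} and analyzed in the spirit of \cite{DDH,PV}.

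\subsection{Organization of the paper}
Section~\ref{sec:setting} describes the problem and the algorithm, and proves the instability result. The other theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:prelim} contains the conditioning estimates, and Sections~\ref{sec:pf-forward}--\ref{sec:pf-fast} contain the main proofs. Four auxiliary statements are proved in the appendices.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_\infty$ for the maximum norm. For a polynomial $p$, $\|p\|$ is the norm of its coefficient vector and $\|p\|_\TT$ is its maximum modulus on the unit circle $\TT$. Thus $\|p\|\le\|p\|_\TT\le\sqrt{1+\deg p}\,\|p\|$. We put
\[
v(x)=(1,x,\dots,x^{2n-1}),\qquad \rho(x)=\max\{1,|x|\},\qquad \pair{y}{p}=\sum_k y_kp_k\quad(\deg p<2n),
\]
so that $\pair{v(x)}{p}=p(x)$. The relation $A\lessapprox B$ means $A\le CB$ with an \emph{absolute} constant $C$, which in particular does not depend on $n$. The symbol $\Ot(m)$ means $O(m\log^{O(1)}m)$. The vector $g\in\CC^{2n}$ has independent standard complex Gaussian entries, with $\EE|g_k|^2=1$.

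\section{Exponential fitting and Prony's method}\label{sec:setting}

\subsection{Regular data and the best possible accuracy}

\begin{defn}
The vector $y$ is \emph{regular} if \eqref{eq:prony} holds with distinct nodes and nonzero amplitudes. Otherwise it is \emph{degenerate}. We write $\Sigma$ for the set of degenerate vectors and $d(y)=\min_{w\in\Sigma}\|y-w\|_\infty$.
\end{defn}

Let $H=(y_{i+k})_{i,k=0}^{n-1}$, and for $\deg p\le n$ put
\[
r(p)=\bigl(\pair{y}{z^kp}\bigr)_{k=0}^{n-1}.
\]
If $H$ is invertible, exactly one monic polynomial $q$ of degree $n$ has $r(q)=0$. This is the \emph{Prony polynomial}. It is classical that $y$ is regular if and only if $H$ is invertible and $q$ has simple roots. These roots are then the nodes, and $H=V\diag(\alpha_j)V^\top$ with $V=(x_j^k)_{0\le k<n,\,1\le j\le n}$. In particular $\Sigma$ is closed. Since $0\in\Sigma$, we have $d(y)\le\|y\|$.

Let $y$ be regular. The polydisc $\|e\|_\infty<d(y)$ is simply connected, so the nodes $x_j(y+e)$ and amplitudes $\alpha_j(y+e)$ are single-valued holomorphic functions on it.

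\begin{defn}
For $0<\epsilon<d(y)$, the \emph{uncertainties} of the $j$th node and amplitude are
\[
\omega^x_j(\epsilon)=\max_{\|e\|_\infty\le\epsilon}|x_j(y+e)-x_j(y)|,\qquad
\omega^\alpha_j(\epsilon)=\max_{\|e\|_\infty\le\epsilon}|\alpha_j(y+e)-\alpha_j(y)|.
\]
\end{defn}

Suppose that $y$ is measured with noise at most $\epsilon$ in each sample, and that complex nodes are allowed. Any of the vectors $y+e$ may be the true signal. Hence every estimate of $x_j$ has worst-case error at least $\omega_j^x(\epsilon)/2$, and likewise for $\alpha_j$.

\subsection{Prony's method in finite precision}
Put $F(z)=\sum_{k=0}^{2n-1}y_kz^{-k-1}$. For a polynomial $p$ of degree $n$, split
\begin{equation}\label{eq:split}
pF=P+N+Q,
\end{equation}
where $P$ collects the powers $z^{0},\dots,z^{n-1}$, $N$ the powers $z^{-1},\dots,z^{-n}$, and $Q$ the powers $z^{-n-1},\dots,z^{-2n}$. The coefficient vector of $N$ is $r(p)$.

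\begin{alg}[Prony's method]\label{alg:pm}\leavevmode
\begin{enumerate}
\item Solve $H(q_0,\dots,q_{n-1})^\top=-(y_n,\dots,y_{2n-1})^\top$ and put $q=z^n+\sum_{k<n}q_kz^k$.
\item Compute the roots $x_1,\dots,x_n$ of $q$.
\item Choose $R\in[1+\frac1n,1+\frac2n]$ with $\bigl||x_j|-R\bigr|\ge\frac1{3n^2}$ for all $j$. Form $P$ and $Q$ from $qF$, and put $D_j=\prod_{i\ne j}(x_j-x_i)$. Return
\[
\alpha_j=P(x_j)/D_j\quad\text{if }|x_j|<R,\qquad \alpha_j=-Q(x_j)/D_j\quad\text{if }|x_j|>R.
\]
\end{enumerate}
\end{alg}

One of the $n+1$ radii $1+\frac1n+\frac{i}{n^2}$, $0\le i\le n$, is always suitable. The first formula in Step 3 is the explicit solution of the first $n$ equations in \eqref{eq:prony}, and the second is that of the last $n$ equations. If all nodes lie in $|z|<1+\frac1n$, the algorithm is the classical one. The second formula is needed for large nodes, which are almost invisible in the early samples.

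Let $q^\circ$ be the monic polynomial computed in Step 1. Let $\hat x_j,\hat\alpha_j$ be the computed output, and put $\hat q=\prod_j(z-\hat x_j)$ and $\hat y=\sum_j\hat\alpha_jv(\hat x_j)$.

\begin{defn}
A run of Algorithm~\ref{alg:pm} has \emph{precision} $u\in(0,\frac13]$ if
\begin{enumerate}
\item[(A1)] $\|r(q^\circ)\|\le u\|y\|\,\|q^\circ\|$;
\item[(A2)] $\|\hat q-q^\circ\|\le u\|q^\circ\|$;
\item[(A3)] Step 3 is evaluated directly from $y$, $q^\circ$ and the $\hat x_j$, with relative error at most $u$ in each complex arithmetic operation.
\end{enumerate}
\end{defn}

These are the usual guarantees, with $u$ equal to the unit roundoff times a polynomial in $n$, barring overflow and underflow. Condition (A1) holds for any normwise backward stable solver, such as Householder QR \cite{Higham}, and does not refer to the Hankel structure. Condition (A2) is the error bound of the companion QR algorithm in \cite{AMRVW}. Since $\|r(p)\|\le\sqrt n\|y\|\|p\|$ for every $p$, (A1) and (A2) give
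\begin{equation}\label{eq:rhat}
\|r(\hat q)\|\le(1+\sqrt n)u\|y\|\,\|q^\circ\|\le3\sqrt n\,u\|y\|\,\|\hat q\|.
\end{equation}

\subsection{Backward instability of Prony's method}
The output solves \eqref{eq:prony} exactly for the data $\hat y$, so the residual $\|y-\hat y\|$ is the backward error. Let $\mathcal E$ be the distance from $y$ to the space of all $w$ such that $\pair{w}{z^k\hat q}=0$ for $0\le k<n$. This space contains the vectors $v(\hat x_j)$, and is spanned by them if the $\hat x_j$ are distinct. So no choice of amplitudes gives a residual below $\mathcal E$, and for distinct nodes some choice attains it. By duality,
\begin{equation}\label{eq:dual}
\mathcal E=\max_{s\ne0,\ \deg s<n}\frac{|\pair{y}{\hat qs}|}{\|\hat qs\|}.
\end{equation}

\begin{thm}\label{thm:growth}
Let $\Gamma=\ee^{4G/\pi}$, where $G=\sum_{k\ge0}(-1)^k(2k+1)^{-2}$.
\begin{enumerate}
\item[(i)] For every $y$, every run of precision $u$ has $\mathcal E\le\min\{1,5n\Gamma^nu\}\|y\|$.
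\item[(ii)] For every $n$ there is a regular $y$, with $|x_j|=|\alpha_j|=1$ for all $j$, that has the following property. For every $u\in(0,\frac13]$, some run of precision $u$ has
\[
\mathcal E\ge\frac{\min\{1,\Gamma^nu\}}{16n^3}\,\|y\|.
\]
The only error in this run is a relative error $u$ in one coefficient of $q$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Boyd \cite{Boyd} proved that $\|p\|_\TT\|s\|_\TT\le\Gamma^{\deg(ps)/2}\|ps\|_\TT$ for all nonzero polynomials $p,s$. Hence $\|\hat q\|\|s\|\le\sqrt{2n}\,\Gamma^n\|\hat qs\|$ in \eqref{eq:dual}. Now use $|\pair{y}{\hat qs}|\le\|r(\hat q)\|\|s\|$ and \eqref{eq:rhat}. The bound $\mathcal E\le\|y\|$ is trivial.

(ii) Let $x_j=\ee^{\imath\theta_j}$ with $\theta_j=-\frac\pi2+(j-\frac12)\frac\pi n$, and let $q=\prod_j(z-x_j)$. The function $\log(2\cos\frac\theta2)$ is concave, so
\[
\log|q(-1)|=\sum_j\log\Bigl(2\cos\frac{\theta_j}2\Bigr)\ge\frac n\pi\int_{-\pi/2}^{\pi/2}\log\Bigl(2\cos\frac\theta2\Bigr)d\theta=\frac{2Gn}\pi .
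\]
Since $|q_0|=|q_n|=1$, there is $k<n$ with $|q_k|\ge\Gamma^{n/2}/(2n)$. Put $s(z)=q(-z)/(z+x_1)$. Then $\|s\|\ge|s(1)|/\sqrt n\ge\Gamma^{n/2}/(2\sqrt n)$. The $2n$ points $\pm x_j$ are equally spaced on $\TT$. Therefore $qs=\pm(z^{2n}-x_1^{2n})/(z+x_1)$ and $\|qs\|=\sqrt{2n}$.

By Parseval's identity, the sum of $|s|^2$ over these $2n$ points is $2n\|s\|^2$. The points $-x_2,\dots,-x_n$ contribute nothing and $-x_1$ contributes at most $n\|s\|^2$. Hence $\sum_j|s(x_j)|\ge\sqrt n\|s\|$. Choose $|\alpha_j|=1$ with $\alpha_jx_j^ks(x_j)=|s(x_j)|$. The vectors $v(x_j)$ are orthogonal, so $y=\sum_j\alpha_jv(x_j)$ has norm $\sqrt2\,n$.

Take $q^\circ=\hat q=q+uq_kz^k$. Then $\|r(q^\circ)\|\le u|q_k|\|y\|$, so (A1) and (A2) hold. Put $A=u|q_k|\|s\|\ge u\Gamma^n/(4n^{3/2})$. We have $|\pair{y}{\hat qs}|\ge\sqrt nA$ and $\|\hat qs\|\le\sqrt{2n}+A$. By \eqref{eq:dual},
\[
\frac{\mathcal E}{\|y\|}\ge\frac1{\sqrt{2n}}\cdot\frac{A}{\sqrt{2n}+A}\ge\frac{\min\{1,\Gamma^nu\}}{16n^{5/2}}.\qedhere
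\]
\end{proof}

To guarantee a small residual, PM thus needs at least $n\log_2\Gamma\approx1.68n$ bits. This is consistent with \cite{KDB}, where $n$ is fixed.

\section{Main results}\label{sec:main}

The exponential growth in Theorem~\ref{thm:growth} does not affect the accuracy of the individual parameters. It affects the residual only for data that are exponentially close to $\Sigma$.

\begin{thm}\label{thm:forward}
There is an absolute constant $C$ with the following property. Let $y$ be regular, and suppose that
\[
\epsilon_0:=Cn^6u\|y\|<d(y).
\]
Then the output of any run of precision $u$ can be labelled so that, for all $j$ and all $\epsilon\in[\epsilon_0,d(y))$,
\begin{equation}\label{eq:forward}
|\hat x_j-x_j|\le\frac{\epsilon_0}{\epsilon}\,\omega_j^x(\epsilon),\qquad
|\hat\alpha_j-\alpha_j|\le\frac{\epsilon_0}{\epsilon}\,\omega_j^\alpha(\epsilon).
\end{equation}
Moreover,
\begin{equation}\label{eq:residual}
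\|y-\hat y\|\le\frac{\epsilon_0}{d(y)}\,\|y\|.
\end{equation}
\end{thm}

Suppose that $y$ carries noise of size $\epsilon\in[\epsilon_0,d(y))$. By \eqref{eq:forward}, the computed parameters differ from the true ones by at most $2\omega_j^x(\epsilon)$ and $2\omega_j^\alpha(\epsilon)$. This is within a factor $4$ of the best that any method can guarantee.

For the clustered signals of \cite{KDB}, with $n$ fixed, Theorems 2 and 3 of that paper show that $d$ is at least of order $\delta^{2\ell_*-1}$. In a cluster of size $\ell$ they give $\omega_j^x=O(\delta^{2-2\ell}\epsilon)$ and $\omega_j^\alpha=O(\delta^{1-2\ell}\epsilon)$, with $\omega_j^\alpha=O(\epsilon)$ if $\ell=1$. By Theorem~\ref{thm:forward}, Algorithm~\ref{alg:pm} attains these rates in floating point without the two hypotheses of \cite[Section 7]{KDB}.

The next two theorems make no assumption on the data.

\begin{thm}\label{thm:dither}\leavevmode
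\begin{enumerate}
\item[(i)] There is an absolute constant $c_0>0$ with the following property. Let $\|y\|\le1$, $\epsilon,\eta\in(0,\frac12]$ and
\[
\sigma=\frac{\epsilon\sqrt\eta}{8\sqrt n},\qquad u\le c_0\frac{\eta\,\epsilon^2}{n^8}.
\]
Let $y'$ be a rounded value of $y+\sigma g$, that is, any vector within $2u$ of it. With probability at least $1-\eta$, every run of precision $u$ on the data $y'$ satisfies $\|y-\hat y\|\le\epsilon$.
\item[(ii)] Let $y_{n-1}=1$, let $y_k=0$ for $k\ne n-1$, and let $0<\epsilon\le\frac1{4n}$. Every sum of $n$ exponentials with residual at most $\epsilon$ has $|\alpha_j|\ge\epsilon^{1/n-1}/(6n^2)$ for all $j$. If its residual remains at most $\epsilon$ after a relative error $u$ in one amplitude, then $u\le12n^2\epsilon^{2-1/n}$.
\end{enumerate}
\end{thm}

For fixed $\eta$, dithered PM thus has residual $O(n^4\sqrt u)$ on every input. By (ii), no method whose output is subject to relative errors $u$ can guarantee a higher power of $u$ for all $n$.

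\begin{thm}\label{thm:fast}
There is a randomized algorithm that, given $y\in\CC^{2n}$ in binary with $\|y\|\le1$, and given $\epsilon,\eta\in(0,\frac12]$, returns floating-point numbers $\hat x_j,\hat\alpha_j\in\CC$ such that
\[
\Bigl\|y-\sum_{j=1}^n\hat\alpha_jv(\hat x_j)\Bigr\|\le\epsilon
\]
with probability at least $1-\eta$. It uses $\Ot\bigl(n\log\frac n{\epsilon\eta}\bigr)$ bit operations.
\end{thm}

At least $\epsilon^{-4n}$ balls of radius $\epsilon$ are needed to cover the unit ball of $\CC^{2n}$. Hence the output alone requires $\Omega(n\log\frac1\epsilon)$ bits for some $y$.

\subsection{Proof outline}
Add to the signal one more spike, of amplitude $t$, at a point $\zeta\in\TT$. Any $2n$ Vandermonde vectors with distinct nodes are independent. It follows that the Prony solutions for different $t$ never share a node, and that none has a node at $\zeta$. So each node is a \emph{univalent} function of $t$ on the disc $|t|<d(y)$, and it omits $\zeta$ and the other original nodes. Koebe's theorem then bounds its derivative, which is essentially the square of a Lagrange polynomial.

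Koebe's theorem also shows that each computed node is an exact node for slightly perturbed data. The perturbation depends on the node, which is why forward stability can hold while backward stability fails. The residual is given by a contour integral of size $\operatorname{poly}(n)\,u/d(y)$. After dithering, $d(y)\ge\epsilon/\operatorname{poly}(n)$. Then all intermediate quantities, suitably scaled, are polynomially bounded, and each step of PM can be done by a fast algorithm on short numbers.

\section{Preliminary results}\label{sec:prelim}

In Sections~\ref{sub:cond} and~\ref{sub:approx}, $y$ is regular and $d=d(y)$. Put $\rho_j=\rho(x_j)$ and $\gamma_j=\min_{i\ne j}|x_i-x_j|$, with $\gamma_1=\infty$ if $n=1$. Define
\[
L_j(z)=\frac{q(z)}{(z-x_j)q'(x_j)},\qquad
\Lambda_j=\frac{\|q\|}{\rho_j|q'(x_j)|},\qquad
\kappa_j=\frac{\|(z-x_j)L_j^2\|_\TT}{|\alpha_j|}.
\]

\subsection{Conditioning and the distance to degenerate data}\label{sub:cond}
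If $\deg p\le n$ and $p(x)=0$, then
\begin{equation}\label{eq:quot}
\frac{p(z)}{z-x}=\sum_{k<n}z^k\sum_{l>k}p_lx^{l-k-1}=-\sum_{k<n}z^k\sum_{l\le k}p_lx^{l-k-1},
\end{equation}
where the second form requires $x\neq0$. Each form is a combination of $n$ truncated shifts of the coefficient vector of $p$. Use the first if $|x|\le1$ and the second otherwise. Together with the triangle inequality, this gives
\begin{equation}\label{eq:division}
\frac{\|p\|}{2\rho(x)}\le\Bigl\|\frac p{z-x}\Bigr\|\le\frac{n\|p\|}{\rho(x)}.
\end{equation}
We also have
\begin{equation}\label{eq:basic}
\tfrac12\Lambda_j\le\|L_j\|\le n\Lambda_j,\qquad
\rho_j^{-n}\le n^{3/2}\frac{\Lambda_j}{\rho_j},\qquad
\kappa_j\ge\frac{\rho_j\Lambda_j^2}{2|\alpha_j|}.
\end{equation}
The first statement is \eqref{eq:division}. The second follows from $1=L_j(x_j)\le\sqrt n\rho_j^{n-1}\|L_j\|$. For the third, evaluate $(z-x_j)L_j^2$ at a point of $\TT$ where $|q|$ is largest.

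Let $\Phi_j=L_j^2\cdot\bigl(1-2L_j'(x_j)(z-x_j)\bigr)$. Differentiate the identity $\pair yp=\sum_i\alpha_ip(x_i)$ with respect to $y$, for the fixed Hermite basis polynomials $p=(z-x_j)L_j^2$ and $p=\Phi_j$. This gives the classical formulas \cite{Gautschi}
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\Big|_{t=0}x_j\bigl(y+tv(\zeta)\bigr)=\frac{(\zeta-x_j)L_j(\zeta)^2}{\alpha_j},\qquad
\frac{d}{dt}\Big|_{t=0}\alpha_j\bigl(y+tv(\zeta)\bigr)=\Phi_j(\zeta).
\end{equation}

\begin{prop}\label{prop:koebe}
For every $j$ the following statements hold.
\begin{enumerate}
\item[(a)] $\|L_j\|_\TT^2\le4|\alpha_j|/d$ and $\kappa_j\le4\min\{\gamma_j,2\rho_j\}/d$.
\item[(b)] There is $\zeta\in\TT$ such that, for $0<\tau\le d$, every $x$ with $|x-x_j|<\tau\kappa_j/4$ equals $x_j(y+tv(\zeta))$ for some $|t|<\tau$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\zeta\in\TT$ be different from all nodes of $y$. For $|t|<d$ the vector $y+tv(\zeta)$ is regular. So it is the moment vector of a complex measure $\mu_t$ with exactly $n$ atoms. Recall that a measure with at most $2n$ atoms vanishes if its first $2n$ moments vanish.

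No $\mu_t$ has an atom at $\zeta$. Otherwise $t\ne0$, and $\mu_t-\mu_0-t\delta_\zeta$ has at most $2n$ atoms and hence vanishes. Then $\mu_t$ has $n+1$ atoms, a contradiction.

For $s\ne t$, the measures $\mu_s$ and $\mu_t$ have no common atom. Otherwise $\mu_t-\mu_s-(t-s)\delta_\zeta$ has at most $2n$ atoms and hence vanishes. But its mass at $\zeta$ is $s-t\ne0$.

Therefore $\psi(t)=x_j(y+tv(\zeta))$ is holomorphic and injective on $|t|<d$, and it omits $\zeta$ and all $x_i$ with $i\ne j$. By Koebe's one-quarter theorem, for $\tau\le d$ the image of $|t|<\tau$ contains the open disc of radius $\tau|\psi'(0)|/4$ about $x_j$. Taking $\tau=d$ and using \eqref{eq:deriv}, we get
\[
\frac d4\cdot\frac{|\zeta-x_j|\,|L_j(\zeta)|^2}{|\alpha_j|}\le\min\{|\zeta-x_j|,\gamma_j\}.
\]
This holds for all but finitely many $\zeta\in\TT$, which proves (a). For (b), choose $\zeta$ at which $|(z-x_j)L_j^2|$ is largest on $\TT$. It is not a node, because this polynomial vanishes at every node.
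\end{proof}

\begin{cor}\label{cor:bounds}
If $\|y\|=1$, then
\[
\rho_j^n\|L_j\|\le\frac4d,\quad \rho_j^n\Lambda_j\le\frac8d,\quad \rho_j^{2n}|\alpha_j|\le\frac4d,\quad
\|H^{-1}\|\le\frac{4n}d,\quad \|q\|\le\frac{5n}d,\quad \gamma_j\ge\frac d{8n^{5/2}}.
\]
\end{cor}

\begin{proof}
We have $\alpha_j=\pair y{L_j}$ and $\alpha_jx_j^n=\pair y{z^nL_j}$, so $\rho_j^n|\alpha_j|\le\|L_j\|$. With $\|L_j\|^2\le4|\alpha_j|/d$ and \eqref{eq:basic}, this gives the first three bounds. The coefficient vectors $\ell_j$ of the $L_j$ are the rows of $V^{-1}$. So $H^{-1}=\sum_j\ell_j\ell_j^\top/\alpha_j$, which gives the fourth bound, and $\|q\|\le1+\|H^{-1}\|$ gives the fifth. Finally, by \eqref{eq:basic} and $|\alpha_j|\le n\Lambda_j\rho_j^{-n}$,
\[
\gamma_j\ge\frac{d\kappa_j}4\ge\frac{d\rho_j^{n+1}\Lambda_j}{8n}\ge\frac d{8n^{5/2}}.\qedhere
\]
\end{proof}

We also need a lower bound on the sensitivity of the amplitudes.

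\begin{lem}\label{lem:hermite}
For $0<\epsilon<d$ we have $\Lambda_j^2/\rho_j\lessapprox n\,\omega_j^\alpha(\epsilon)/\epsilon$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:hermite}.
\end{proof}

\subsection{Approximate Prony polynomials}\label{sub:approx}
Let $B_j$ be the open disc of radius $d\kappa_j/(16n)$ about $x_j$. By Proposition~\ref{prop:koebe}, this radius is at most $\min\{\gamma_j,2\rho_j\}/(4n)$. So the discs are disjoint, and
\begin{equation}\label{eq:rho}
|\rho(z)/\rho_j-1|\le\tfrac1{2n}\qquad(z\in B_j).
\end{equation}
The next lemma extends to all geometries the cancellation between Steps 1 and 2 found in \cite{KDB}. It uses only the size of $r(p)$, so no structure is required of the errors.

\begin{lem}\label{lem:approx}
Let $p$ be monic of degree $n$ with $\|r(p)\|\le\beta\|p\|$, where $0<\beta\le d/(256n^2)$. Then $p$ has exactly one root $z_j$ in each $B_j$, and
\[
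|z_j-x_j|<16n\beta\kappa_j,\qquad \frac{\|p\|}{\rho(z_j)|p'(z_j)|}\le8\Lambda_j .
\]
The $j$th Lagrange polynomial of $z_1,\dots,z_n$ has norm at most $8n\Lambda_j$.
\end{lem}

\begin{proof}
The coefficient vector of $p-q$ is $H^{-1}r(p)$. The bound $\|H^{-1}\|\le4n/d$ is invariant under scaling of $y$. Hence $\|p-q\|\le\|p\|/64$ and $\|p\|\le2\|q\|$. Write
\[
\frac{p(z)}{q(z)}=1+\sum_i\frac{w_i}{z-x_i},\qquad w_i=\frac{p(x_i)}{q'(x_i)}=\frac{\pair y{pL_i}}{\alpha_iq'(x_i)}.
\]
Since $|\pair y{pL_i}|\le\|r(p)\|\|L_i\|$, the inequalities \eqref{eq:basic} and Proposition~\ref{prop:koebe} give
\[
|w_i|\le\frac{2n\beta\rho_i\Lambda_i^2}{|\alpha_i|}\le4n\beta\kappa_i\le\frac{\gamma_i}{16n}.
\]
The circle $|z-x_j|=16n\beta\kappa_j$ lies in the closure of $B_j$. On it, the $j$th term of the sum has modulus at most $\frac14$. For $i\ne j$ we have $|z-x_i|\ge\gamma_i/2$, so the other terms total at most $\frac18$. By Rouch\'e's theorem, $p$ has exactly one root $z_j$ inside the circle. This accounts for all $n$ roots.

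Finally, $|z_j-z_i|\ge(1-\frac1{2n})|x_j-x_i|$, so $|p'(z_j)|\ge|q'(x_j)|/2$. The remaining claims follow from \eqref{eq:rho} and \eqref{eq:division}.
\end{proof}

\subsection{The effect of dithering}

\begin{prop}\label{prop:tube}
For every $y\in\CC^{2n}$ and all $\sigma,t>0$,
\[
\PP\bigl(d(y+\sigma g)\le t\bigr)\le20n^3t^2/\sigma^2 .
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:tube}.
\end{proof}

\begin{remark}
If the samples already contain Gaussian noise of level $\sigma$, no dithering is needed. With probability at least $1-\eta$, Theorem~\ref{thm:forward} applies whenever $u\|y\|$ is below a small constant times $\sigma\sqrt\eta/n^8$, whatever the underlying signal.
\end{remark}

\section{Proof of Theorem \ref{thm:forward}}\label{sec:pf-forward}

By homogeneity we may assume $\|y\|=1$. We take $C\ge10^5$; the constants implied by $\lessapprox$ below do not depend on $C$. By \eqref{eq:rhat}, Lemma~\ref{lem:approx} applies to $\hat q$ with $\beta=3\sqrt nu$. Label the computed nodes so that $\hat x_j\in B_j$, and let $\hat L_j$ be their Lagrange polynomials. Then
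\begin{equation}\label{eq:hat}
|\hat x_j-x_j|<48n^{3/2}u\kappa_j,\qquad \frac{\|\hat q\|}{|\hat q'(\hat x_j)|}\lessapprox\rho_j\Lambda_j,\qquad \|\hat L_j\|\le8n\Lambda_j.
\end{equation}
By \eqref{eq:rho}, $\rho(\hat x_j)^k$ and $\rho_j^k$ agree up to an absolute factor for $|k|\le2n$.

\subsection{The nodes}
Fix $j$, and put $x=\hat x_j$ and $\tau=192n^{3/2}u\le\epsilon_0$. By \eqref{eq:hat} and Proposition~\ref{prop:koebe}(b),
\begin{equation}\label{eq:tilde}
x=x_j(\tilde y)\quad\text{for some}\quad\tilde y=y+tv(\zeta),\qquad |t|<\tau,\quad\zeta\in\TT.
\end{equation}
Put $\tilde\alpha_j=\alpha_j(\tilde y)$. The Schwarz lemma on the disc $|t|\le\epsilon$ gives
\begin{equation}\label{eq:schwarz}
|\hat x_j-x_j|\le\frac\tau\epsilon\,\omega_j^x(\epsilon),\qquad
|\tilde\alpha_j-\alpha_j|\le\frac\tau\epsilon\,\omega_j^\alpha(\epsilon).
\end{equation}
This proves the first bound in \eqref{eq:forward}.

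\subsection{The amplitudes}
Let $P,N,Q$ be the parts of $\hat qF$ in \eqref{eq:split}. Let $a_j$ be the exact value of the formula in Step 3 with these $P,Q$ and the computed nodes. Put $\varphi(z)=1$ if $|x|<R$, and $\varphi(z)=z/x$ if $|x|>R$. The two forms of \eqref{eq:quot} read $\pair y{\hat q/(z-x)}=P(x)$ and $\pair y{z^n\hat q/(z-x)}=-x^nQ(x)$. So in both cases
\begin{equation}\label{eq:aj}
a_j=\pair y{\varphi^n\hat L_j}.
\end{equation}
Since $R^n\le\ee^2$, in both cases we also have $|\varphi|\lessapprox\rho_j^{-1}$ and $|\varphi|^n\lessapprox\rho_j^{-n}$ on $\TT$.

We first compare $\hat\alpha_j$ with $a_j$. The numerator in Step 3 is a sum of $n$ terms, each a coefficient times a power of $x$. These powers have modulus $\lessapprox\rho_j^{-n-1}$ in both cases. Each coefficient is an inner product of modulus at most $\|\hat q\|$. By (A2) and (A3), it is computed from $q^\circ$ with error $\lessapprox nu\|\hat q\|$. Evaluation adds a relative error $\lessapprox nu$ to each term, and $D_j=\hat q'(x)$ is computed with relative error $\lessapprox nu$. By \eqref{eq:hat} and \eqref{eq:basic},
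\begin{equation}\label{eq:round}
|\hat\alpha_j-a_j|\lessapprox n^2u\,\rho_j^{-n-1}\frac{\|\hat q\|}{|\hat q'(x)|}\lessapprox n^2u\Lambda_j\rho_j^{-n}\le n^{7/2}u\,\frac{\Lambda_j^2}{\rho_j}.
\end{equation}

Next we compare $a_j$ with $\tilde\alpha_j$. Let $\tilde q$ be the Prony polynomial of $\tilde y$. Then $\pair y{z^k\tilde q}=-t\zeta^k\tilde q(\zeta)$ for $k<n$, so $\|r(\tilde q)\|\le2n\tau\|\tilde q\|$. Since $2n\tau\le d/(256n^2)$, Lemma~\ref{lem:approx} applies to $\tilde q$. Its root in $B_j$ is $x$, by \eqref{eq:tilde}. The corresponding Lagrange polynomial satisfies $\|\tilde L_j\|\le8n\Lambda_j$.

The polynomial $\varphi\hat L_j\tilde L_j$ has degree less than $2n$. It equals $1$ at $x$ and vanishes at the other nodes of $\tilde y$. Hence $\tilde\alpha_j=\pair{\tilde y}{\varphi\hat L_j\tilde L_j}$. Subtracting \eqref{eq:aj} gives the exact identity
\begin{equation}\label{eq:cancel}
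\tilde\alpha_j-a_j=t\,(\varphi\hat L_j\tilde L_j)(\zeta)+\frac{\pair y{\hat qs}}{\hat q'(x)},\qquad s=\frac{\varphi\tilde L_j-\varphi^n}{z-x}.
\end{equation}
Here $s$ is a polynomial of degree less than $n$, because its numerator vanishes at $x$. By \eqref{eq:division} and \eqref{eq:basic},
\[
\|s\|\lessapprox\frac n{\rho_j}\Bigl(\frac{n\Lambda_j}{\rho_j}+\rho_j^{-n}\Bigr)\lessapprox n^{5/2}\frac{\Lambda_j}{\rho_j^2}.
\]
By \eqref{eq:rhat} and \eqref{eq:hat}, the second term in \eqref{eq:cancel} therefore has modulus $\lessapprox n^3u\Lambda_j^2/\rho_j$. The first has modulus $\lessapprox\tau(n^{3/2}\Lambda_j)^2/\rho_j$. With \eqref{eq:round} and Lemma~\ref{lem:hermite}, we obtain
\[
|\hat\alpha_j-\tilde\alpha_j|\lessapprox n^{9/2}u\,\frac{\Lambda_j^2}{\rho_j}\lessapprox\frac{n^{11/2}u}{\epsilon}\,\omega_j^\alpha(\epsilon).
\]
Together with \eqref{eq:schwarz}, this proves the second bound in \eqref{eq:forward} when $C$ is large enough.

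\subsection{The residual}
Let $0\le k<2n$, and integrate $z^kF=z^k(P+N+Q)/\hat q$ over $|z|=R$ against $dz/(2\pi\imath)$. The left side gives $y_k$. The term with $P$ gives the sum of $a_j\hat x_j^k$ over the nodes inside the circle. The term with $Q$ is $O(z^{-2})$ at infinity, so it gives the sum of $a_j\hat x_j^k$ over the nodes outside. Thus
\begin{equation}\label{eq:contour}
y_k-\sum_ja_j\hat x_j^k=\frac1{2\pi\imath}\oint_{|z|=R}\frac{z^kN(z)}{\hat q(z)}\,dz.
\end{equation}
On the contour, $|z|^{k+1}\le\ee^4$ and $|N(z)|\le\sqrt n\|r(\hat q)\|\le3nu\|\hat q\|$. To bound $|\hat q(z)|$ from below, interpolate the polynomial $w\mapsto(\hat q(z)-\hat q(w))/(z-w)$ at the nodes $\hat x_j$. This gives
\[
\frac{\hat q(w)}{\hat q(z)}=1-(z-w)\sum_j\frac{\hat L_j(w)}{z-\hat x_j}.
\]
Take coefficient norms in $w$. By the choice of $R$, \eqref{eq:hat} and Corollary~\ref{cor:bounds},
\[
\frac{\|\hat q\|}{|\hat q(z)|}\le1+12n^2\sum_j\|\hat L_j\|\lessapprox\frac{n^4}d.
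\]
So \eqref{eq:contour} has modulus $\lessapprox n^5u/d$. By \eqref{eq:round} and Corollary~\ref{cor:bounds}, replacing the $a_j$ by the $\hat\alpha_j$ changes its left side by
\[
\Bigl|\sum_j(\hat\alpha_j-a_j)\hat x_j^k\Bigr|\lessapprox n^2u\sum_j\Lambda_j\rho_j^{n}\lessapprox\frac{n^3u}d.
\]
Hence $\|y-\hat y\|\lessapprox n^{11/2}u/d$, which proves \eqref{eq:residual}. \qed

\section{Proof of Theorem \ref{thm:dither}}\label{sec:pf-dither}

(i) Since $\EE\|g\|^2=2n$, Markov's inequality gives $\|\sigma g\|\le\epsilon/4$ with probability at least $1-\eta/2$. By Proposition~\ref{prop:tube}, $d(y+\sigma g)>\epsilon\eta/(51n^2)$ with probability at least $1-\eta/2$. Suppose that both events occur. The function $d$ is $1$-Lipschitz, so for small $c_0$ we have
\[
\|y'-y\|\le\epsilon/2,\qquad\|y'\|\le2,\qquad d(y')\ge\epsilon\eta/(60n^2).
\]
Theorem~\ref{thm:forward} then applies to $y'$ and gives $\|y'-\hat y\|\le240Cn^8u/(\epsilon\eta)\le\epsilon/2$, again for small $c_0$.

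(ii) Let $w=\sum_j\alpha_jv(x_j)$ with $\|w-y\|\le\epsilon$. The Hankel matrix of $w$ differs from the antidiagonal permutation matrix by at most $n\epsilon\le\frac14$ in the maximum row sum norm. So it is invertible, $w$ is regular, and its Prony polynomial has $|q_k|\le2\epsilon$ for $k<n$. It follows that $|x_j|^n\le2n\epsilon\le\frac12$, and
\[
|q'(x_j)|\le n(2n\epsilon)^{1-1/n}+n^2\epsilon\le3n^2\epsilon^{1-1/n}.
\]
The polynomial $p=q/(z-x_j)$ is monic of degree $n-1$, so $\pair yp=1$. By \eqref{eq:quot}, its coefficients have modulus at most $\frac32$. Hence $|\alpha_jq'(x_j)|=|\pair wp|\ge1-\frac32n\epsilon\ge\frac12$, which is the bound on $|\alpha_j|$. A relative error $u$ in $\alpha_j$ changes $w_0$ by $u|\alpha_j|$. If both residuals are at most $\epsilon$, then $u|\alpha_j|\le2\epsilon$. \qed

\section{Proof of Theorem \ref{thm:fast}}\label{sec:pf-fast}

Put $M=n/(\epsilon\eta)$ and $b=\log_2M$. Let $c$ be a large absolute constant, to be fixed at the end. Exponents written $O(1)$ do not depend on $c$. We use the fact that polynomials of degree $k$ with $B$-bit dyadic coefficients can be multiplied exactly in $\Ot(kB)$ bit operations.

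\subsection{Dithering}
Take $\sigma$ as in Theorem~\ref{thm:dither} and $t=\sigma\sqrt\eta/(10n^2)$. Apply Proposition~\ref{prop:tube} to the first $2k$ samples, for each $k\le n$. With probability at least $1-\eta/2-\eta/5$, we have $\|\sigma g\|\le\epsilon/4$ and all $n$ of these truncations of $y+\sigma g$ satisfy $d>t$.

The Box--Muller formula, evaluated on $O(b)$ random bits per entry, gives $y+\sigma g$ within $t/2$ in $\Ot(nb)$ bit operations, except with probability $\eta/4$. Call the result $y'$. With probability at least $1-\eta$, it has $O(b)$-bit entries and satisfies
\begin{equation}\label{eq:good}
\|y'-y\|\le\epsilon/2,\qquad d(y'_0,\dots,y'_{2k-1})\ge M^{-O(1)}\quad(1\le k\le n).
\end{equation}
Assume \eqref{eq:good} from now on. (If it fails, the algorithm is stopped at its time bound.) The symbols $F,q,x_j,\alpha_j$ now refer to $y'$. Since $M^{-O(1)}\le\|y'\|\le2$, Corollary~\ref{cor:bounds} gives
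\begin{equation}\label{eq:poly}
\|q\|,\ \ \rho_j,\ \ \kappa_j,\ \ \gamma_j^{-1},\ \ \rho_j^n\Lambda_j,\ \ \rho_j^{2n}|\alpha_j|,\ \ \|H_k^{-1}\|\ \le\ M^{O(1)}.
\end{equation}
Here $H_k$ is the leading $k\times k$ block of $H$, and we used $\rho_j\le1+\|q\|$ and $\kappa_j\le8\rho_j/d(y')$.

\subsection{The Prony polynomial}
Consider $2\times2$ matrix Laurent series with finite norm $\|\sum_iA_iz^i\|_*=\sum_i\|A_i\|$. They form a Banach algebra. In it, $O(z^{m})$ denotes a series with no powers above $z^m$, and $[\,\cdot\,]_+$ denotes the part with nonnegative powers. Let $\mathcal G$ be the group of series $I+O(z^{-1})$ that have an inverse of the same form. Put $Z=\diag(z,z^{-1})$.

We say that $Y\in\mathcal G$ \emph{admits $k$ steps} if there is a polynomial matrix $T=T_k(Y)$ such that
\[
Y^{[k]}:=TYZ^{-k}=I+O(z^{-1}).
\]
In that case the following facts hold.
\begin{enumerate}
\item The polynomial $\det T$ is $1+O(z^{-1})$, so it equals $1$. Hence $T^{-1}$ is a polynomial, $\|T^{-1}\|_*=\|T\|_*$, and $Y^{[k]}\in\mathcal G$.
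\item $T$ is unique, since for a second solution $T'$ the polynomial $T'T^{-1}$ is $I+O(z^{-1})$.
\item $T=Y^{[k]}Z^kY^{-1}$ has degree at most $k$. So $T$ depends only on the coefficients of $z^{-1},\dots,z^{-2k}$ in $Y$, which we call its first $2k$ coefficients.
\item $Y$ admits $k+k'$ steps if and only if $Y^{[k]}$ admits $k'$ steps, and then $T_{k+k'}(Y)=T_{k'}(Y^{[k]})\,T_k(Y)$.
\end{enumerate}
Suppose that $Y=I+Az^{-1}+A'z^{-2}+\cdots$ admits one step. By (3), the second row of $T_1(Y)$ is a constant row $(a,0)$. The $(2,2)$ entry of $Y^{[1]}$ then gives $aA_{12}=1$. Direct multiplication shows that
\begin{equation}\label{eq:base}
T_1(Y)=\begin{pmatrix}z+A_{22}-A'_{12}/A_{12}&-A_{12}\\ 1/A_{12}&0\end{pmatrix}.
\end{equation}

For $1\le k\le n$, let $\pi_k$ be the Prony polynomial of the first $2k$ samples. Let $\chi_k$ be the polynomial whose coefficient vector is the last column of $H_k^{-1}$. Then $\pi_kF-[\pi_kF]_+=O(z^{-k-1})$ and $\chi_kF-[\chi_kF]_+=z^{-k}+O(z^{-k-1})$. Therefore
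\[
Y_0=\begin{pmatrix}1&F\\0&1\end{pmatrix}\quad\text{admits $k$ steps, with}\quad
T_k(Y_0)=\begin{pmatrix}\pi_k&-[\pi_kF]_+\\ \chi_k&-[\chi_kF]_+\end{pmatrix}.
\]
In particular $q$ is the $(1,1)$ entry of $T_n(Y_0)$.

Call $Y\in\mathcal G$ \emph{$(k,K)$-bounded} if it admits $k$ steps and $\|Y\|_*,\|Y^{-1}\|_*,\|T_k(Y)\|_*\le K$. Put $Y_a=Y_0^{[a]}$. By \eqref{eq:poly}, (1) and (4), there is $K=M^{O(1)}$, with $K\ge500$, such that $Y_a$ is $(k,K)$-bounded whenever $a+k\le n$.

\begin{lem}\label{lem:steps}
Let $Y$ be $(k,K)$-bounded with $K\ge10$. Let $\Delta=O(z^{-1})$ satisfy $\|\Delta\|_*\le1/(2K^3)$. Then $Y+\Delta$ is $(k,2K)$-bounded, and
\[
\|T_k(Y+\Delta)-T_k(Y)\|_*\le2K^4\|\Delta\|_*,\qquad \|(Y+\Delta)^{[k]}-Y^{[k]}\|_*\le K^6\|\Delta\|_*.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:steps}.
\end{proof}

Put $l_0=\lceil\log_2n\rceil$ and $\nu=K^{-14(l_0+2)}M^{-c}$. The following recursion receives $k$ and the first $2k$ coefficients of $Y$, and returns a polynomial matrix of degree at most $k$. If $k=1$, it evaluates \eqref{eq:base}. Otherwise it puts $k_1=\lfloor k/2\rfloor$ and $k_2=k-k_1$, and then:
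\begin{itemize}
\item calls itself with $k_1$ and $Y$, obtaining $T'$;
\item computes the first $2k_2$ coefficients of $T'YZ^{-k_1}$, which involve only the given coefficients of $Y$;
\item calls itself with $k_2$ and these coefficients, obtaining $T''$, and returns $T''T'$.
\end{itemize}
Formula \eqref{eq:base} and both products are rounded to fixed point, with error at most $\nu$ in the norm $\|\cdot\|_*$.

Let $\theta_l=K^{-7(l+1)}$ and $e_l=K^{7(l+1)}\nu$. We claim the following for $0\le l\le l_0$.
\begin{quote}
If $k\le2^l$, $a+k\le n$, $Y-Y_a=O(z^{-1})$ and $\|Y-Y_a\|_*\le\theta_l$, then the output is within $e_l$ of $T_k(Y)$.
\end{quote}
By Lemma~\ref{lem:steps}, such a $Y$ is $(k',2K)$-bounded for all $k'\le k$. The claim is clear for $k=1$. Let $k\ge2$, and assume the claim for $l-1$. Then $\|T'-T_{k_1}(Y)\|_*\le e_{l-1}$. Let $Y'$ be $Y^{[k_1]}$ with its first $2k_2$ coefficients replaced by the computed ones. Since $\|Z^{-k_1}\|_*=2$,
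\[
\|Y'-Y^{[k_1]}\|_*\le4Ke_{l-1}+\nu\le5Ke_{l-1},\qquad \|Y^{[k_1]}-Y_{a+k_1}\|_*\le K^6\theta_l .
\]
The sum of these two bounds is at most $\theta_{l-1}$. So $\|T''-T_{k_2}(Y')\|_*\le e_{l-1}$ by induction. By Lemma~\ref{lem:steps}, $Y^{[k_1]}$ is $(k_2,2K)$-bounded. Applying the lemma once more, at this series and with constant $2K$, gives
\[
\|T''-T_{k_2}(Y^{[k_1]})\|_*\le e_{l-1}+2(2K)^4\cdot5Ke_{l-1}\le161K^5e_{l-1}.
\]
By (4) and $\|T'\|_*\le3K$, the error of the output is at most $483K^6e_{l-1}+2Ke_{l-1}+\nu\le e_l$. This proves the claim.

Apply the claim to $Y=Y_0$ and $k=n$. All numbers in the recursion have $O(b\log n)$ bits, and there are $O(\log n)$ levels. So the cost is $\Ot(nb)$. Take the $(1,1)$ entry of the output, set its leading coefficient to $1$, and round. This gives a monic polynomial $q^\circ$ with $O(b)$-bit coefficients and $\|q^\circ-q\|\le M^{-c}$.

\subsection{The nodes}
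We use two results of Moroz \cite[Theorems 2 and 3]{Moroz}. Let $f$ be a polynomial of degree $m$ whose coefficients have $\ell^1$ norm at most $2^B$, where $B\ge1$.
\begin{enumerate}
\item[(M1)] The values of $f$ at $m$ points of the closed unit disc can be computed with absolute error $2^{-B}$ in $\Ot(mB)$ bit operations.
\item[(M2)] If $f$ is square-free and $\rho(\xi)^m/|f'(\xi)|\le2^B$ at every root $\xi$, then isolating projective discs for all roots can be computed in $\Ot(mB)$ bit operations.
\end{enumerate}
A projective disc is a disc or the image of a disc under $z\mapsto1/z$. Isolating discs are pairwise disjoint and contain one root each. Statement (M2) does not bound their size, so we need the following consequence.

\begin{lem}\label{lem:roots}
Let $B\ge\log_2(2n)$. Let $p$ be monic of degree $n$, with $O(B)$-bit dyadic coefficients and $\|p\|\le2^B$. Suppose that its roots $z_j$ are at least $2^{-B}$ apart and satisfy $\rho(z_j)^n/|p'(z_j)|\le2^B$. Then all roots can be computed with error at most $2^{-B}$ in $\Ot(nB)$ bit operations.
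\end{lem}
\begin{proof}
See Appendix~\ref{app:roots}.
\end{proof}

For large $c$, Lemma~\ref{lem:approx} applies to $q^\circ$ with $\beta=2\sqrt nM^{-c}$. With \eqref{eq:poly} and \eqref{eq:rho}, it shows that the roots of $q^\circ$ are within $M^{-c+O(1)}$ of the $x_j$. It also shows that $q^\circ$ satisfies the hypotheses of Lemma~\ref{lem:roots} with $B=cb$. So in $\Ot(nb)$ bit operations we obtain $\hat x_j$ with
\begin{equation}\label{eq:nodes}
|\hat x_j-x_j|\le M^{-c+O(1)}.
\end{equation}

\subsection{The amplitudes}
Let $P,Q$ be the parts of $qF$ in \eqref{eq:split}. As in \eqref{eq:aj}, we have
\[
\alpha_j=\frac{P(x_j)}{q'(x_j)},\qquad\text{and}\qquad \alpha_jx_j^{2n}=-\frac{x_j^{n+1}Q(x_j)}{x_j^{1-n}q'(x_j)}\quad\text{if }x_j\ne0.
\]
Use the first formula if $|\hat x_j|\le1$ and the second otherwise. The numerator and denominator are polynomials of degree less than $n$, in $x_j$ in the first case and in $1/x_j$ in the second. Their norms are at most $M^{O(1)}$, and so are their Lipschitz constants on the disc of radius $1+\frac1n$. By \eqref{eq:poly}, either denominator has modulus at least
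\[
\rho_j^{1-n}|q'(x_j)|=\frac{\|q\|}{\rho_j^n\Lambda_j}\ge M^{-O(1)}.
\]
Form these four polynomials from $q^\circ$, and evaluate them at $\hat x_j$ or $1/\hat x_j$ by (M1). This gives each quotient with absolute error $M^{-c+O(1)}$. In the second case, divide by $\hat x_j^{2n}$, computed by repeated squaring in floating point with $O(b)$ bits. The cost is $\Ot(nb)$, and the results satisfy $\rho_j^{2n}|\hat\alpha_j-\alpha_j|\le M^{-c+O(1)}$.

Together with \eqref{eq:poly} and \eqref{eq:nodes}, this gives $\|y'-\sum_j\hat\alpha_jv(\hat x_j)\|\le M^{-c+O(1)}$. For large $c$ the right side is at most $\epsilon/2$, and the theorem follows from \eqref{eq:good}. \qed

\appendix

\section{Proofs for Section \ref{sec:prelim}}

\subsection{Proof of Lemma \ref{lem:hermite}}\label{app:hermite}
By \eqref{eq:deriv} and Cauchy's estimate, $\|\Phi_j\|_\TT\le\omega_j^\alpha(\epsilon)/\epsilon$. Let $|q|$ attain its maximum on $\TT$ at $\zeta_0$, and put $\zeta_\pm=\zeta_0\ee^{\pm\imath/(2n)}$. Bernstein's inequality $\|q'\|_\TT\le n\|q\|_\TT$ gives $|q(\zeta_\pm)|\ge\|q\|/2$. Hence $|L_j(\zeta_\pm)|\ge\Lambda_j/4$.

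The function $\lambda=\Phi_j/L_j^2$ is affine and $\lambda(x_j)=1$. Interpolating it at $\zeta_\pm$ gives
\[
1\le\frac{|x_j-\zeta_+|+|x_j-\zeta_-|}{|\zeta_+-\zeta_-|}\max_\pm|\lambda(\zeta_\pm)|\lessapprox n\rho_j\max_\pm|\lambda(\zeta_\pm)|.
\]
Therefore $\Lambda_j^2/\rho_j\lessapprox n\|\Phi_j\|_\TT$. \qed

\subsection{Proof of Proposition \ref{prop:tube}}\label{app:tube}
By Cramer's rule, the coefficients of $\bar q=(\det H)\,q$ are polynomials of degree $n$ in the data. Let $f$ be the Sylvester resultant of $\bar q$ and $\bar q'$, taken with formal degrees $n$ and $n-1$. It vanishes exactly when $\det H=0$ or $q$ has a multiple root. So $\Sigma$ is the zero set of the nonzero polynomial $f$, whose degree is $D\le2n^2$.

For $a>0$ put $A(w,a)=\EE\log|f(w+ag)|$, which is finite. The law of $g$ is invariant under multiplication by $\ee^{\imath\theta}$. So $A(w,a)$ is the expected mean of $\log|f(w+\lambda g)|$ over the circle $|\lambda|=a$. By Jensen's formula,
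\begin{equation}\label{eq:jensen}
A(w,a)\ge\log|f(w)|,\qquad A(w,a')-A(w,a)\le D\log(a'/a)\quad(a'\ge a).
\end{equation}

Let $\tau=\sqrt{2n}\,t$. For $w\notin\Sigma$ put $U(w)=A(w,\tau)-\log|f(w)|\ge0$. Suppose that $d(w)\le t$. Then $f(w+\tau_0\xi)=0$ for some unit vector $\xi$ and some $0<\tau_0\le\tau$. Write $g=g_\xi\,\xi+g^\perp$ with $g^\perp$ orthogonal to $\xi$. Here $g_\xi$ is a standard complex Gaussian independent of $g^\perp$. Apply Jensen's formula, first to the phase of $g^\perp$ and then to the phase of $g_\xi$. This gives
\[
A(w,\tau)\ge\EE\log|f(w+\tau g_\xi\,\xi)|\ge\log|f(w)|+\EE\log^+|g_\xi|.
\]
Since $\EE\log^+|g_\xi|=\frac12\int_1^\infty\ee^{-s}s^{-1}ds>\frac1{10}$, we have $U(w)>\frac1{10}$.

On the other hand, a sum of independent Gaussian vectors is Gaussian. So \eqref{eq:jensen} gives
\[
\EE\,U(y+\sigma g)=A\bigl(y,\sqrt{\sigma^2+\tau^2}\bigr)-A(y,\sigma)\le\frac{D\tau^2}{2\sigma^2}.
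\]
By Markov's inequality, $\PP(d(y+\sigma g)\le t)\le5D\tau^2/\sigma^2\le20n^3t^2/\sigma^2$. \qed

\section{Proofs for Section \ref{sec:pf-fast}}

\subsection{Proof of Lemma \ref{lem:steps}}\label{app:steps}
By the Neumann series, $Y+\Delta\in\mathcal G$, and both it and its inverse have norm at most $2K$. Put $T=T_k(Y)$ and $X=T\Delta Y^{-1}T^{-1}$. Then $\|X\|_*\le K^3\|\Delta\|_*\le\frac12$ and
\[
T(Y+\Delta)Z^{-k}=(I+X)Y^{[k]}.
\]
The map $U\mapsto I-[UX]_+$ is a contraction. Its fixed point $U$ has only nonnegative powers. It satisfies $\|U-I\|_*\le2\|X\|_*$ and $U(I+X)=I+O(z^{-1})$. Hence
\[
W:=UT(Y+\Delta)Z^{-k}=I+O(z^{-1}).
\]
The series $UT=WZ^k(Y+\Delta)^{-1}$ has no negative powers and no powers above $z^k$. So it is a polynomial, and it equals $T_k(Y+\Delta)$. We have $\|UT-T\|_*\le2K^4\|\Delta\|_*\le K$. Finally, $W-Y^{[k]}=\bigl((UT-T)(Y+\Delta)+T\Delta\bigr)Z^{-k}$ has norm at most $(8K^5+2K)\|\Delta\|_*\le K^6\|\Delta\|_*$. \qed

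\subsection{Proof of Lemma \ref{lem:roots}}\label{app:roots}
We surround each root by four auxiliary roots, which forces its isolating disc to be small. Let $h$ be the largest power of two not exceeding $2^{-B}/(100n)$. Compute exactly the monic polynomial
\[
f=p\,\bigl(p^4-h^4p'^{\,4}\bigr)=p\prod_{w\in\{\pm h,\pm\imath h\}}(p-wp'),
\]
of degree $5n$. Its coefficients have $O(B)$ bits. For each $j$ and $w$,
\[
(z-z_j)\,\frac{p-wp'}{p}=(z-z_j-w)-w(z-z_j)\sum_{i\ne j}\frac1{z-z_i}.
\]
On the circle $|z-z_j-w|=h/10$, the last term has modulus at most $2.2\,nh^22^B<h/10$. By Rouch\'e's theorem, $p-wp'$ has exactly one root within $h/10$ of $z_j+w$.

So the roots of $f$ are simple, and they form $n$ groups of five. Those in the $j$th group lie within $1.1h$ of $z_j$ and are at least $h/2$ apart. Let $\xi$ be one of them. Writing $f'(\xi)$ as a product over the other roots gives $h^4|p'(z_j)|^5\lessapprox|f'(\xi)|$. Also $\rho(\xi)^{5n}\lessapprox\rho(z_j)^{5n}$. Hence $\rho(\xi)^{5n}/|f'(\xi)|\le2^{O(B)}$, and (M2) isolates the roots of $f$ in $\Ot(nB)$ bit operations.

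Consider the projective disc that contains $z_j$. It contains none of the four other roots of the group, and $z_j$ lies in their convex hull. So its complement is not convex, and it is an ordinary disc. Let $a$ be its centre. One of the four roots, say $\xi$, satisfies
\[
\operatorname{Re}\bigl((\xi-z_j)\overline{(a-z_j)}\bigr)\ge0.6\,h|a-z_j|.
\]
Since $|\xi-a|\ge|z_j-a|$, it follows that $1.2h|a-z_j|\le(1.1h)^2$. Thus $|a-z_j|<2h$, and the radius of the disc is less than $4h$.

Now keep only the ordinary discs of radius less than $4h$. Each of their centres lies within $6h$ of a root of $p$, and every root of $p$ occurs. Centres that belong to the same root are at most $12h$ apart, while all others are at least $88h$ apart. Sort the centres into a grid of mesh $12h$, merge adjacent occupied cells, and keep one centre from each class. This gives one approximation to each root, with error at most $6h\le2^{-B}$. \qed

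\end{document}
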